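\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Optimizing Can Be Worse Than Discretizing:\\
Non-Elementary Lower Bounds for Greedy and Continuous Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In zero-sum games, the duality gap of Continuous Fictitious Play decays as $1/t$. Markakis and Santorinaios proposed to recover this rate in discrete time through an exact line search with stepsize at least $\delta$. We show that this fails in the worst case when $\delta$ is zero or small, and that the continuous trajectory cannot be followed efficiently by any other method.

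We give an $8\times 8$ game and a pure initial profile from which the gap after $T$ iterations is $\Omega(1/\log T)$ under every tie-breaking rule, provided $\delta$ is small enough in terms of $T$. This contradicts the claimed $\mathcal{O}(1/T)$ rate. With $8k+1$ strategies and bounded payoffs, the gap can stay constant for a number of iterations equal to a tower of $k$ twos, for all sufficiently small $\delta$. Our main result is that no algorithm with elementary running time approximates, within $1/6$, the state of Continuous Fictitious Play after one unit of time. This is unconditional, and holds even for symmetric zero-sum games in which the trajectory is unique.
\end{abstract}

\section{Introduction}

Fictitious Play \citep{brown49,brown51} comes in two forms. In both, each player best responds to the average of the opponent's past play. When time is continuous, the duality gap in a zero-sum game is exactly proportional to $1/t$ \citep{hofbauer,harris}. When time is discrete, the gap can decay at an arbitrarily slow polynomial rate \citep{alw26}. One would therefore like to turn the continuous process into an algorithm without losing its rate.

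\citet{ms26} suggested a natural way to do so. Their \emph{Greedy Fictitious Play} moves towards a pair of best responses with the stepsize that minimizes the duality gap. Their \emph{Almost Greedy Fictitious Play} (AGFP) also requires the stepsize to be at least $\delta$, so that ties cannot stop it. They state an instance-dependent rate of $\mathcal{O}(1/T)$ for small $\delta$, and observe this rate on Rock-Paper-Scissors (RPS) and on random games. Once the gap is small, the line search stops exactly where a best response changes. The method then follows the continuous trajectory at the price of one iteration per change. Everything thus depends on how many changes can fit in a given amount of time.

RPS shows what can go wrong. Suppose that it is part of a larger game, and that the cumulative payoffs of its three strategies lead all others and lie within $\rho$ of each other. Play then rotates among them, with about $1/\rho$ changes per unit of time. We will add four strategies that periodically interrupt the rotation, halve $\rho$, and let the rotation resume. Each such round takes about as long as the previous one, but twice as many iterations. Table~\ref{tab:intro} shows the effect. In this run every stepsize is positive, and no more than two best responses are ever tied.

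\begin{table}[H]
\centering
\begin{tabular}{ccc}
\toprule
Rounds & Iterations & Duality gap\\
\midrule
1 & 14 & 0.35\\
5 & 304 & 0.15\\
10 & 9{,}257 & 0.085\\
20 & 9{,}437{,}275 & 0.046\\
50 & $1.0\times 10^{16}$ & 0.019\\
100 & $1.1\times 10^{31}$ & 0.0098\\
\bottomrule
\end{tabular}
\caption{Greedy Fictitious Play in the $8\times 8$ game of Theorem~\ref{th:log}, computed from Lemma~\ref{lem:round}.}\label{tab:intro}
\end{table}

After $Q$ rounds, this game has produced the number $2^{-Q}$ exactly. That number can serve as the duration of a round in a second copy of the game, which then completes about $2^Q$ rounds in constant time. This raises the question of how much computation the continuous process can perform in one unit of time.

\subsection{Contributions}

Our main result, Theorem~\ref{th:hard}, is that approximating the state of Continuous Fictitious Play after one unit of time, to constant accuracy, is not an elementary problem. That is, no algorithm solves it within a running time bounded by a tower of exponentials of fixed height. The result needs no complexity assumption. It holds for symmetric zero-sum games and pure initial profiles from which the trajectory is unique. It applies to every discretization and every line search that stays close to that trajectory.

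On the way, we obtain two lower bounds for AGFP, each from a specified pure profile and under every tie-breaking rule. Theorem~\ref{th:log} gives a fixed $8\times8$ game in which the gap is $\Omega(1/\log T)$, if $\delta$ is zero or small enough in terms of $T$. For the tie-breaking rule that alternates best responses, $\delta$ of order $1/(T\log T)$ is small enough. This disproves Theorem~1 of \citet{ms26}. It also shows that the line search can be exponentially slower than classical Fictitious Play, whose rate is polynomial in every fixed game. Theorem~\ref{th:tower} gives games with $8k+1$ strategies in which, for all sufficiently small $\delta$, reaching a constant accuracy takes a tower of $k$ twos iterations.

In the other direction, Theorem~\ref{th:upper} shows that changes of best response cannot accumulate in finite time, as long as best responses are unique between changes. For integer payoffs and a pure initial profile, it bounds their number by a function of Ackermann type.

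\subsection{Related Work}

\citet{robinson} proved that Fictitious Play converges in $m\times n$ zero-sum games, and \citet{shapiro} extracted the rate $\mathcal{O}(T^{-1/(m+n-2)})$ from her proof. Karlin's conjectured rate of $\mathcal{O}(T^{-1/2})$ holds for diagonal matrices under lexicographic tie-breaking \citep{alw21}. It was disproved by \citet{dp} for adversarial tie-breaking, and by \citet{wang} with no ties after the first step. \citet{alw26} then obtained the rate $\Theta(T^{-1/k})$ for every $k\ge2$.

These last two papers are the closest to ours. We take from them the use of symmetric games, the extra strategy that sets up the initial payoffs, and the idea of an RPS block that other strategies interrupt and restart. The triangular sign pattern of Lemma~\ref{lem:comp} also appears in \citet{alw26}. A rotation of the discrete process cannot be faster than its unit steps. The continuous process has no such limit, and our constructions exploit this.

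Continuous Fictitious Play in zero-sum games has been studied as a piecewise linear Hamiltonian flow by \citet{vs} and \citet{ovs}. General systems with piecewise constant derivatives can simulate Turing machines \citep{amp}, and can take infinitely many steps in finite time \citep{am}. There the regions and velocities are chosen freely, whereas here one payoff matrix determines both. \citet{afp} proved that replicator dynamics are Turing complete in general matrix games, over an unbounded horizon. For comparison with our bound, solving Lipschitz differential equations over a bounded horizon is PSPACE-complete \citep{kawamura}. So is predicting the simplex method with Dantzig's rule \citep{fs} or the Lemke--Howson algorithm \citep{gps}. Our reduction uses the representation of elementary functions by arithmetic expressions \citep{mazzanti,marchenkov,pss}.

\section{Preliminaries}

\paragraph{Notation.} A zero-sum game is given by the payoff matrix $A\in\mathbb{R}^{m\times n}$ of the row player, who maximizes. We write $e_i$ for the $i$-th basis vector and $\max v$, $\min v$ for the extreme coordinates of a vector $v$. Logarithms are in base 2. We set $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

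\begin{definition}[Duality Gap]
The duality gap of a profile $z=(x,y)$ is $\psi(z)=\max Ay-\min A^\top x$.
\end{definition}

A game is \emph{symmetric} if $A=-A^\top$. Then, for either player, the pure best responses to $x$ are the largest coordinates of $Ax$, and $\psi(x,y)=\max Ax+\max Ay$. We do not normalize payoffs. A positive affine change of the payoffs multiplies $\psi$ by a constant and changes none of the processes below.

\begin{definition}[Elementary functions]
An algorithm runs in \emph{elementary time} if its running time is bounded by a fixed iterate of $N\mapsto 2^N$, applied to the input length. A function $\mathbb{N}^d\to\mathbb{N}$ is \emph{elementary}, in the sense of Kalm\'ar, if it is computable in elementary time.
\end{definition}

\subsection{Fictitious Play}

A solution of \emph{Continuous Fictitious Play} from a profile $z_0$ is an absolutely continuous path $(X(t),Y(t))$, $t\ge1$, with $(X(1),Y(1))=z_0$, such that for almost every $t$ the derivative $\dot X$ is a mixed best response to $Y/t$ and $\dot Y$ is a mixed best response to $X/t$. Its profile at time $t$ is $z(t)=(X(t),Y(t))/t$.

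Algorithm~\ref{alg:agfp} is the method of \citet{ms26}. Greedy Fictitious Play is the case $\delta=0$. A \emph{run} is any sequence of iterates that the algorithm can produce, with arbitrary choices among best responses and among minimizers. Under the \emph{alternating rule}, a player with several best responses avoids the one used in the previous iteration. This rule is suggested in the final section of their paper.

\begin{algorithm}[H]
\caption{Almost Greedy Fictitious Play with parameter $\delta$, from the profile $z_0$}\label{alg:agfp}
\begin{algorithmic}[1]
\FOR{$T=1,2,\dots$}
\STATE Choose a pair $(i,j)$ of pure best responses to $z_{T-1}$.
\STATE Choose $\eta_T\in[\delta,1]$ that minimizes $\psi\big((1-\eta)z_{T-1}+\eta(e_i,e_j)\big)$.
\STATE Set $z_T=(1-\eta_T)z_{T-1}+\eta_T(e_i,e_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds for Almost Greedy Fictitious Play}

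All our constructions are symmetric games in which the two players move together. We describe them through \emph{deficits}: the deficit of a strategy is the amount by which its cumulative payoff trails the best one. While the leader $i$ is played, its own payoff stays constant because $A_{ii}=0$. The deficit of $j$ therefore changes at rate $-A_{ji}=A_{ij}$.

\begin{definition}[Simple orbit]\label{def:orbit}
Let $A=-A^\top$, and let $s\ge0$ be a vector with exactly one zero coordinate. A \emph{simple orbit} of $(A,s)$ is a continuous path $s(\tau)\ge0$, $\tau\ge0$, with $s(0)=s$, together with times $0=\tau_0<\tau_1<\cdots$ and strategies $i_1,i_2,\dots$, such that:
\begin{enumerate}
\item on $(\tau_{r-1},\tau_r)$ the only zero coordinate is $i_r$, and the derivative of the path is row $i_r$ of $A$;
\item at time $\tau_r$, $r\ge1$, there are exactly two zero coordinates, namely $i_r$ and $i_{r+1}$.
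\end{enumerate}
The times $\tau_1,\tau_2,\dots$ are the \emph{switches}. Either they tend to infinity, or there are finitely many and the last interval is unbounded. We say that $i_r$ is \emph{played} on the $r$-th interval. The vector $N(\tau)$ lists the total playing time of each strategy up to time $\tau$.
\end{definition}

Three properties follow from the definition. First, $s(\tau)=s-AN(\tau)$. Second, $A_{i_{r+1}i_r}>0$, since the deficit of $i_{r+1}$ falls to zero while $i_r$ is played. Third, multiplying $s$ by a positive number multiplies all deficits and durations by that number.

\subsection{From Orbits to Runs}

The first lemma realizes a simple orbit as Continuous Fictitious Play from a pure profile.

\begin{lemma}[Embedding]\label{lem:embed}
Suppose that $(A,s)$ has a simple orbit, and let $h>\max s$. Extend $A$ to a symmetric game $\hat A$ by adding a strategy $0$ with $\hat A_{i0}=-\hat A_{0i}=(h-s_i)/(4h)$. Then Continuous Fictitious Play in $\hat A$ from $(e_0,e_0)$ has exactly one solution, namely
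\[
X(t)=Y(t)=e_0+\frac{N(\tau)}{4h}\qquad\text{at time }t=1+\frac{\tau}{4h}.
\]
The best responses at that time are the zero coordinates of $s(\tau)$, and $\psi(z(t))=1/(2t)$.
\end{lemma}

\begin{proof}
Along this path, $(\hat AX)_i=(h-s_i(\tau))/(4h)$ for $i\ne0$, and $(\hat AX)_0\le0$. Hence $\max\hat AX=1/4$, and the maximum is attained exactly at the zero coordinates of $s(\tau)$. So the path is a solution, and its gap is $1/(2t)$.

Suppose that another solution $(X',Y')$ agrees with it up to time $\bar t$. We show that they agree slightly longer, which implies uniqueness. If the best response at $\bar t$ is unique, it remains so for both players shortly afterwards, and we are done. Otherwise $\bar t$ is a switch from some $i$ to some $j$, and for a short time only these two strategies can be best responses. During that time
\[
\frac{d}{dt}\Big[(\hat AY')_j-(\hat AY')_i\Big]=A_{ji}\dot Y'_i-A_{ij}\dot Y'_j=A_{ji}>0,
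\]
and the same holds for $X'$. Thus $j$ is the unique best response of both players just after $\bar t$.
\end{proof}

We write $t_r=1+\tau_r/(4h)$. The next lemma shows that the line search cannot skip a switch.

\begin{lemma}[One switch per iteration]\label{lem:greedy}
In Lemma~\ref{lem:embed}, suppose that $A$ has integer entries and that the orbit has at least $T$ switches. Then every run of Greedy Fictitious Play in $\hat A$ from $(e_0,e_0)$ satisfies $z_T=z(t_r)$ for some $r\le T$. Under the alternating rule, $z_T=z(t_T)$.
\end{lemma}

\begin{proof}
Suppose that the current iterate is $z(t_r)$ with $r<T$. Write the stepsize as $\eta=w/(t_r+w)$, where $w\in[0,\infty]$. If the players choose $i$ and $j$, the new gap is
\[
\frac{\phi_i(w)+\phi_j(w)}{t_r+w},\qquad\text{where }\phi_i(w)=\max\hat A\big(X(t_r)+we_i\big).
\]
Here $i$ and $j$ belong to $\{i_r,i_{r+1}\}$, and both equal $i_1$ if $r=0$. Let $w^*=t_{r+1}-t_r$. The entries $A_{i_{r+2}i_{r+1}}$ and $A_{i_{r+1}i_r}$ are positive integers. Therefore
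\[
\phi_{i_{r+1}}(w)=\tfrac14\ \text{ for }w\le w^*,\qquad
\phi_{i_{r+1}}(w)\ge\tfrac14+w-w^*\ \text{ for }w\ge w^*,\qquad
\phi_{i_r}(w)\ge\tfrac14+w .
\]
Also, $(\frac12+v)/(t+v)>1/(2t)$ for all $t\ge1$ and $v\in(0,\infty]$. So if both players choose $i_{r+1}$, the unique minimizer is $w^*$ and the next iterate is $z(t_{r+1})$. For any other choice, the unique minimizer is $w=0$. The claim follows by induction.
\end{proof}

A compactness argument carries lower bounds from $\delta=0$ to small $\delta$ and to nearby games.

\begin{lemma}[Stability for small $\delta$]\label{lem:delta}
Fix a matrix $A$, a profile $z_0$ and an integer $T$. Suppose that every run of Greedy Fictitious Play from $z_0$ has $\psi(z_T)>c$. Then there is $\delta_0>0$ such that the same holds for every run of AGFP from $z_0$ with $\delta\le\delta_0$, in every zero-sum game whose entries are within $\delta_0$ of those of $A$.
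\end{lemma}

\begin{proof}
Otherwise there is a sequence of runs with $\psi(z_T)\le c$, whose parameters $\delta$ tend to $0$ and whose matrices tend to $A$. Pass to a subsequence along which the $T$ chosen pairs are constant and the $T$ stepsizes converge. The iterates then converge, and each pair is a pair of best responses in the limit. Each limiting stepsize minimizes the gap over $[0,1]$, because any competitor $\eta\in[0,1]$ is the limit of the feasible stepsizes $\max\{\eta,\delta\}$. The limit is thus a run of Greedy Fictitious Play with $\psi(z_T)\le c$, a contradiction.
\end{proof}

\subsection{Convergence Analysis}

We now define the game from the introduction. Its first three strategies form RPS.
\[
H=\begin{array}{c|rrrrrrr}
 &\st R&\st P&\st S&\st a&\st b&\st c&\st d\\\hline
\st R& 0&-1& 1&-1&-3& 0& 1\\
\st P& 1& 0&-1& 0& 1& 0& 0\\
\st S&-1& 1& 0& 0& 1& 0& 0\\
\st a& 1& 0& 0& 0&-1&-2& 1\\
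\st b& 3&-1&-1& 1& 0&-4& 2\\
\st c& 0& 0& 0& 2& 4& 0&-2\\
\st d&-1& 0& 0&-1&-2& 2& 0
\end{array}
\]
We consider the deficit vectors
\[
\sigma(\rho)=\big(0,\ 2\rho,\ 2\rho,\ \tfrac12,\ \tfrac32-4\rho,\ 2-4\rho,\ \tfrac12\big),\qquad \rho_q=2^{-q}/8\quad(q=0,1,\dots).
\]

\begin{lemma}[Halving round]\label{lem:round}
The pair $(H,\sigma(\rho_0))$ has a simple orbit made of rounds $q=0,1,\dots$, where round $q$ leads from $\sigma(\rho_q)$ to $\sigma(\rho_{q+1})$. Round $q$ lasts $6-5\rho_q$ and contains $9\cdot2^q+5$ switches. In it, $\st R$ is played for total time $1$ and $\st b$ for time $\rho_q$. It begins and ends with a play of $\st R$.
\end{lemma}

\begin{proof}
A \emph{$\rho$-turn} consists of playing $\st R,\st P,\st S,\st R$ for times $2\rho,4\rho,4\rho,2\rho$. It moves the first three deficits along
\[
(0,2\rho,2\rho)\to(0,0,4\rho)\to(4\rho,0,0)\to(0,4\rho,0)\to(0,2\rho,2\rho),
\]
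and adds $4\rho\,(-1,-1,0,1)$ to the last four. Let $\rho=\rho_q$. The round is given by the following table, in which each line shows the deficits after the indicated play.
\[
\begin{array}{l|ccccccc}
\text{Play}&\st R&\st P&\st S&\st a&\st b&\st c&\st d\\\hline
\text{(start)}&0&2\rho&2\rho&\frac12&\frac32-4\rho&2-4\rho&\frac12\\[2pt]
2^q\ \rho\text{-turns}&0&2\rho&2\rho&0&1-4\rho&2-4\rho&1\\
\st a\text{ for time }1-4\rho&1-4\rho&2\rho&2\rho&0&0&4\rho&2-4\rho\\
\st b\text{ for time }\rho&1-\rho&\rho&\rho&\rho&0&0&2-2\rho\\
\st c\text{ for time }1-\rho&1-\rho&\rho&\rho&2-\rho&4-4\rho&0&0\\
\st d\text{ for time }1-\rho&0&\rho&\rho&1&2-2\rho&2-2\rho&0\\
2^{q+1}\ (\rho/2)\text{-turns}&0&\rho&\rho&\frac12&\frac32-2\rho&2-2\rho&\frac12
\end{array}
\]
The last line is $\sigma(\rho/2)$.

We check that no unintended zero occurs. During the plays of $\st a,\st b,\st c,\st d$ the path is linear, so this can be read from the table, using $\rho\le1/8$. During the turns, the deficit of $\st c$ is constant. That of $\st a$ is nonincreasing, and vanishes only at the last instant of the first group of turns. That of $\st d$ is nondecreasing, and vanishes only at the first instant of the second group. The deficit of $\st b$ is never more than $2\rho$ below its value at the end of the current turn, so it is at least $1-6\rho>0$.

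Each group of turns plays each of $\st R,\st P,\st S$ for time $1/2$, which gives the stated times. Each of the $3\cdot2^q$ turns contains three switches, and there are five more along $\st R,\st a,\st b,\st c,\st d,\st R$.
\end{proof}

\begin{theorem}[Logarithmic convergence]\label{th:log}
There are a symmetric $8\times8$ game with rational payoffs in $[-4,4]$ and a pure initial profile with the following properties.
\begin{enumerate}
\item Every run of Greedy Fictitious Play has $\psi(z_T)>\dfrac{1}{3+\log T}$ for all $T\ge1$.
\item Under the alternating rule, all its stepsizes are positive and $\psi(z_T)=\Theta(1/\log T)$.
\item The inequality of part 1 holds for AGFP with the alternating rule if $\delta\le\dfrac{1}{48\,T(3+\log T)}$. It holds for every run of AGFP if $\delta\le\delta_0(T)$, for some $\delta_0(T)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:embed} to $(H,\sigma(\rho_0))$ with $h=3$, so that $\psi(z(t_r))=6/(12+\tau_r)$. For $Q\ge1$, the first $Q$ rounds last at least $5Q$ and less than $6Q$. They contain $9(2^Q-1)+5Q$ switches, a number between $2^Q$ and $14\cdot2^Q$. Hence
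\[
5\lfloor\log(T/14)\rfloor\le\tau_T<6(1+\log T).
\]
Parts 1 and 2 now follow from Lemma~\ref{lem:greedy}.

If the $T$-th interval of the orbit starts in round $q$, then $2^q\le T$, and the interval has length at least $\rho_q\ge1/(8T)$. So the greedy stepsizes under the alternating rule satisfy
\[
\eta_T=\frac{\tau_T-\tau_{T-1}}{12+\tau_T}\ge\frac{1}{48\,T(3+\log T)}.
\]
If $\delta$ is at most this bound, the first $T$ greedy steps are feasible for AGFP, and the two algorithms coincide. The last claim follows from Lemma~\ref{lem:delta}.
\end{proof}

In the same game, classical Fictitious Play has gap $\mathcal{O}(T^{-1/14})$ by the bound of \citet{shapiro}.

\begin{corollary}[No polynomial rate]\label{cor:false}
In the game of Theorem~\ref{th:log}, and under any tie-breaking rule, there are no constants $C,p,\delta_1>0$ such that AGFP satisfies $\psi(z_T)\le C\,(T^{-p}+\sqrt\delta)$ for all $T$ and all $0<\delta\le\delta_1$.
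\end{corollary}

\begin{proof}
Choose $T$ with $CT^{-p}<1/(3+\log T)$, and then let $\delta$ tend to $0$.
\end{proof}

Theorem~1 of \citet{ms26} asserts such a bound with $p=1$. Their proof uses a constant $\kappa_A$ as a lower bound on the ratio between the lead of the best response and the duality gap. However, $\kappa_A$ is defined as the supremum of that ratio. During the turns of round $q$, the ratio is $\mathcal{O}(2^{-q})$.

\subsection{Composing Games}

We now pass the result of one orbit to another. Call $(A,s)$ a \emph{stage} if it has a simple orbit whose switches all occur before time $1$. Its \emph{record} is the vector $N(1)$. Stages can be executed in sequence, with the initial deficits of each depending affinely on the earlier records.

\begin{lemma}[Composition]\label{lem:comp}
Let $A^1,\dots,A^K$ be symmetric games on disjoint strategy sets $S_1,\dots,S_K$. For each $j\in S_\ell$, let $f_j(N)=f_j(0)+\sum_ic_{ji}N_i$ be an affine function of the coordinates $i\in S_1\cup\dots\cup S_{\ell-1}$. Suppose that, for $\ell=1,\dots,K$ in turn, $A^\ell$ is a stage when its initial deficits are the values of these functions on the earlier records.

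Let $\Lambda$ be larger than every $c_{ji}$. Define a symmetric game $A$ with diagonal blocks $A^\ell$, and a vector $s$, by
\[
A_{ij}=-A_{ji}=c_{ji}-\Lambda,\qquad s_j=\Lambda(\ell-1)+f_j(0)\qquad(j\in S_\ell,\ i\in S_1\cup\dots\cup S_{\ell-1}).
\]
Then $(A,s)$ has a simple orbit, which plays stage $\ell$ during $[\ell-1,\ell]$ and continues the last stage forever.
\end{lemma}

\begin{proof}
Consider the path $s(\tau)$ generated by this schedule, and fix $j\in S_\ell$. For $\tau\le\ell-1$,
\[
s_j(\tau)=\Lambda(\ell-1-\tau)+f_j(N(\tau)).
\]
This is strictly decreasing, because $A_{ij}<0$ for every earlier $i$. At time $\ell-1$ it equals the prescribed initial deficit, which is nonnegative. So $s_j(\tau)>0$ for $\tau<\ell-1$. During $[\ell-1,\ell]$, the coordinates in $S_\ell$ follow the orbit of the stage. If $\ell<K$, they increase strictly afterwards, because $A_{i'j}>0$ for every later $i'$.

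Hence, away from the times $1,\dots,K-1$, the only zeros are those of the current stage. At a time $\ell\in\{1,\dots,K-1\}$ there are exactly two: the last strategy of stage $\ell$ and the first strategy of stage $\ell+1$.
\end{proof}

Our first kind of stage is $H$ with a timer. Let $H'$ be $H$ with an eighth strategy $\st{out}$, where $H'_{\st R,\st{out}}=-H'_{\st{out},\st R}=-1$ and all other new entries are zero.

\begin{lemma}[Exponential stage]\label{lem:exp}
Let $0<\alpha\le1/6$, and let $\alpha/\beta$ be a positive integer. Then $H'$ with initial deficits $(\beta\sigma(\rho_0),\alpha)$ is a stage. It has at least $2^{\alpha/\beta}$ switches, and its record satisfies
\[
\beta-4N_{\st b}=\beta\,2^{-\alpha/\beta}.
\]
\end{lemma}

\begin{proof}
Let $Q=\alpha/\beta$. The path follows the orbit of Lemma~\ref{lem:round}, scaled by $\beta$, while the deficit of $\st{out}$ equals $\alpha-N_{\st R}(\tau)$. This deficit first vanishes at the end of the first $Q$ rounds, before time $6Q\beta\le1$. At that moment the only other zero is $\st R$. Then $\st{out}$ is played forever, since this raises the deficit of $\st R$ and changes no other. Finally, $N_{\st b}=\beta\sum_{q<Q}\rho_q=\beta(1-2^{-Q})/4$.
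\end{proof}

\begin{theorem}[A tower of iterations]\label{th:tower}
For every $k\ge1$ there are a symmetric game with $8k+1$ strategies, a pure initial profile and a number $\delta_0>0$ with the following properties. The payoffs are multiples of $1/(128(k+1))$ in $[-7,7]$. Every run of AGFP with $0\le\delta\le\delta_0$ satisfies
\[
\psi(z_T)>2/5\qquad\text{for all }T\le\tow(k).
\]
The same inequality holds in every zero-sum game whose entries are within $\delta_0$ of these payoffs.
\end{theorem}

\begin{proof}
Compose $k$ exponential stages, all with $\alpha=1/8$. In stage $\ell$ take
\[
\beta_\ell=\tfrac18-4\sum_{\ell'<\ell}N^{\ell'}_{\st b},
\]
where $N^{\ell'}$ is the record of stage $\ell'$. Let $Q_\ell=\alpha/\beta_\ell$. By Lemma~\ref{lem:exp} and induction,
\begin{equation}\label{eq:tower}
Q_1=1,\qquad Q_{\ell+1}=Q_\ell\,2^{Q_\ell}.
\end{equation}
So each $Q_\ell$ is an integer and $Q_\ell\ge\tow(\ell-1)$. In particular, stage $k$ has at least $\tow(k)$ switches.

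Each coefficient $c_{ji}$ is zero or a coordinate of $-4\sigma(\rho_0)=-(0,1,1,2,4,6,2)$. Lemma~\ref{lem:comp} with $\Lambda=1$ thus gives an integer matrix with entries in $[-7,7]$. Its initial deficits are multiples of $1/32$ and are smaller than $k$. Apply Lemma~\ref{lem:embed} with $h=k+1$. All switches occur before $\tau=k$, hence before $t=5/4$. By Lemma~\ref{lem:greedy}, every greedy run has $\psi(z_T)>2/5$ for $T\le\tow(k)$. Lemma~\ref{lem:delta}, applied to each of these finitely many values of $T$, completes the proof.
\end{proof}

Since the bound holds on an open set of matrices, it persists if one assumes that the game is nondegenerate.

\section{The Complexity of Continuous Fictitious Play}

A large number of switches does not by itself make a trajectory hard to predict. An algorithm could recognize a fast rotation and replace it by its average. We now show that no shortcut of any kind works in general.

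\subsection{A Non-Elementary Lower Bound}

We need one more kind of stage. Let $D$ be the symmetric game on $\{1,2,3,4,\st{out}\}$ whose negative entries are
\[
D_{12}=D_{23}=D_{34}=D_{41}=D_{1,\st{out}}=-1.
\]

\begin{lemma}[Division stage]\label{lem:div}
Let $\alpha,\beta,\gamma>0$ with $\alpha/\beta\notin\mathbb{Z}+\frac12$, and let $Q$ be the integer nearest to $\alpha/\beta$. If $3\alpha+2Q\gamma<1$, then $D$ with initial deficits $(0,\beta/2,\gamma,\beta/2,\alpha)$ is a stage, and its record satisfies $N_2=Q\gamma$.
\end{lemma}

\begin{proof}
Strategy 1 is played first. Unless $\st{out}$ intervenes, after time $\beta/2$ the first four deficits enter the cycle
\[
(0,0,\gamma,\beta)\to(\gamma,0,0,\beta)\to(\gamma,\beta,0,0)\to(0,\beta,\gamma,0)\to(0,0,\gamma,\beta),
\]
in which $2,3,4,1$ are played for times $\gamma,\beta,\gamma,\beta$. The deficit of $\st{out}$ is $\alpha-N_1(\tau)$. It vanishes strictly inside a play of strategy 1, after exactly $Q$ plays of each of $2,3,4$. From then on $\st{out}$ is played forever. Since $Q\beta\le2\alpha$, the last switch occurs at time $\alpha+Q(\beta+2\gamma)\le3\alpha+2Q\gamma<1$.
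\end{proof}

Exponentiation and division suffice for computation, by the following known result.

\begin{fact}[\citealp{mazzanti,marchenkov}]\label{fact}
Every elementary function $\mathbb{N}^d\to\mathbb{N}$ can be written as a finite expression in its variables and constants, using the operations $u+v$, $u^2$, $u\bmod v$ and $2^u$. Here $u\bmod0=u$.
\end{fact}

Squaring can be removed through the identity $u^2=2^{u+u}\bmod(2^u+u)$, observed by \citet{pss}. Zero moduli can be removed by replacing $u\bmod v$ with $u\bmod v'$, where
\[
v'=v+\big(2^{u+v+1}\bmod2^{u+2}\big).
\]
Indeed, $v'=v$ if $v\ge1$, and $v'=2^{u+1}>u$ if $v=0$.

Call a \emph{program} a list of instructions, each of which computes $u+v$, $2^u$, or $u\bmod v$ with $v\ge1$. The arguments are $0$, $1$ or results of earlier instructions. By the above, every elementary function is evaluated on its arguments by a fixed list of such instructions.

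\begin{theorem}[Non-elementary complexity]\label{th:hard}
Consider the following problem. The input is a symmetric zero-sum game with rational payoffs and a pure profile, from which Continuous Fictitious Play is promised to have a unique solution with finitely many changes of best response. The task is to approximate every coordinate of $z(2)$ within $1/6$.

Every language decidable in time $\tow(p(n))$, for a polynomial $p$ and input length $n$, reduces to this problem in polynomial time. Consequently, no algorithm solves it in elementary time.
\end{theorem}

\begin{proof}
Fix a machine that decides the language. Let $U(u,v)$ be $1$ if the machine accepts the word with binary code $u$ within $v$ steps, and $0$ otherwise. This function is elementary. Given a word of length $n$, write a program that builds its code with $\mathcal{O}(n)$ additions, builds $\tow(p(n))$ with $p(n)$ exponentiations, and then evaluates $U$ by Fact~\ref{fact}. The program has polynomial length $L$, and its final value $\chi\in\{0,1\}$ is the answer. Since $2v\le2^v$ for every integer $v\ge1$, all its values are at most $V=\tow(L)$. We translate it into stages.

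\emph{The unit.} Start with the $L+1$ stages from the proof of Theorem~\ref{th:tower}, and set $\lambda=\beta_{L+2}$. This is an affine function of their records. By \eqref{eq:tower}, $Q_{L+2}\ge2^V\ge2V$, so $0<\lambda\le1/(16V)$. For each value $u$ of the program, we maintain an affine function of the records whose value is $u\lambda$. We have such functions for $0$ and $1$, and addition needs no new stage.

\emph{Exponentiation.} To obtain $2^u\lambda$, first append an exponential stage with $\alpha=(u+1)\lambda\le1/8$ and $\beta=\lambda$. It provides an affine function with value $2^{-u-1}\lambda$. Then append a division stage with
\[
\alpha=\lambda/2,\qquad\beta=2^{-u-1}\lambda,\qquad\gamma=\lambda .
\]
Here $\alpha/\beta=2^u$, so $N_2=2^u\lambda$.

\emph{Remainder.} To obtain $(u\bmod v)\lambda$, append a division stage with
\[
\alpha=\Big(u+\frac{v+1}{2}\Big)\lambda,\qquad\beta=\gamma=v\lambda .
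\]
Here $\alpha/\beta=(u+\frac12)/v+\frac12$ is not in $\mathbb{Z}+\frac12$, and the nearest integer is $\lfloor u/v\rfloor+1$. Hence $u\lambda+v\lambda-N_2=(u\bmod v)\lambda$.

In both uses of Lemma~\ref{lem:div}, $\alpha$ and $Q\gamma$ are at most $2V\lambda\le1/8$, so its hypothesis holds. In all stages, the initial deficits are affine functions of the earlier records.

\emph{The answer.} The last stage has three strategies $\st{start},\st{yes},\st{no}$. Its negative entries are $A_{\st{start},\st{yes}}=A_{\st{start},\st{no}}=-1$, and its initial deficits are $(0,(3-2\chi)\lambda,2\lambda)$. It has one switch, at time at most $2\lambda$. If $\chi=1$, then $\st{yes}$ is played from that switch on. If $\chi=0$, then $\st{no}$ is, and $\st{yes}$ is never played.

Compose these $K=\mathcal{O}(L)$ stages by Lemma~\ref{lem:comp}, and apply Lemma~\ref{lem:embed} with an integer $h\ge K$. The construction manipulates only the coefficients of the affine functions, never their values. Each instruction adds $\mathcal{O}(1)$ bits to these coefficients, so the game is computed in polynomial time. The solution is unique and has finitely many switches, all before time $1+K/(4h)\le5/4$. The probability of $\st{yes}$ in $z(2)$ is therefore at least $3/8$ if $\chi=1$, and $0$ if $\chi=0$. An approximation within $1/6$ distinguishes the two cases.

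By the time hierarchy theorem, some language is decidable in time $\tow(n)$ but not in elementary time. This gives the last claim.
\end{proof}

Classical Fictitious Play, with the initial profile counted $B$ times, is the Euler scheme with step $1/B$ for the continuous process. Its $B$-th iterate corresponds to $z(2)$.

\begin{corollary}[No elementary discretization]
There is no elementary function $g$ such that, for all inputs of Theorem~\ref{th:hard} of length $n$ and all $B\ge g(n)$, this iterate is within $1/6$ of $z(2)$ in every coordinate.
\end{corollary}

\begin{proof}
Otherwise $g(n)$ iterations would solve the problem in elementary time.
\end{proof}

\subsection{An Upper Bound}

One may ask whether the switches can be made to accumulate in finite time. They cannot, as long as best responses are unique in between. Here the game need not be symmetric.

Call a solution on $[1,t^*)$ \emph{regular} if that interval is divided by switches $1=t_0<t_1<\cdots$, finitely or infinitely many, with the following property: on each \emph{piece} $(t_{r-1},t_r)$ both players have a unique best response, and consecutive pieces use different pairs. The second part of the next theorem adapts the induction of \citet{robinson}.

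\begin{theorem}[Finitely many switches]\label{th:upper}
In an $m\times n$ zero-sum game, a regular solution on a bounded interval has finitely many switches. Suppose moreover that the payoffs are integers in $[-M,M]$ and the initial profile is pure. Then the number of switches up to an integer time $W$ is at most $F_{m+n}(M,W)$, where each $F_k$ is primitive recursive.
\end{theorem}

\begin{proof}
Write $Z=(X,Y)$. Let $d(t)\ge0$ list the $m+n$ deficits $\max AY-(AY)_i$ and $(A^\top X)_j-\min A^\top X$. On a piece with pair $(i,j)$, both $\max AY$ and $\min A^\top X$ grow at rate $A_{ij}$. Let $\Delta$ denote increments between two times $a<b$. Since $\Delta X$ and $\Delta Y$ have the same sum,
\begin{equation}\label{eq:inv}
\Delta Z^\top d(b)-\Delta Z^\top d(a)=-\Delta X^\top A\,\Delta Y+\Delta Y^\top A^\top\Delta X=0 .
\end{equation}

Suppose that the switches accumulate at a finite time $b$. The path is Lipschitz, so \eqref{eq:inv} extends to $b$. Choose $a$ inside a piece, so late that every strategy played after $a$ is played in infinitely many pieces. All these strategies have deficit zero at $b$. By \eqref{eq:inv}, they also have deficit zero at $a$. This contradicts the uniqueness of best responses at $a$.

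For the second claim, consider the pieces that end in a switch by time $W$. The length of such a piece is the initial deficit of an incoming strategy, divided by an integer in $[1,2M]$. By induction, $Z(t_r)$ has a common denominator of at most $(2M)^r$, and piece $r$ has length at least $(2M)^{-r}$.

We define nondecreasing functions $f_k$ such that, if pieces $r,\dots,r'$ use at most $k$ strategies in total, then $r'\le f_k(r)$. We can take $f_2(r)=r$. Let $k>2$, assume $r'\ge r+2$, and set $a=t_{r-1}$. A strategy that enters at $t_r$ has deficit at least $(2M)^{-r}$ at time $a$, and it is then played for time at least $(2M)^{-r-1}$. So \eqref{eq:inv} gives
\[
\Delta Z^\top d(b)\ge(2M)^{-2r-1}\qquad\text{for every }b\in[t_{r+1},t_{r'}].
\]
The coordinates of $\Delta Z$ sum to at most $2W$. Hence one of the $k$ strategies has deficit at least $(2M)^{-2r-1}/(2W)$ at time $b$. Deficits change at rate at most $2M$. Thus that strategy is used by no piece that starts in $[b,b+\theta)$, where $\theta=(2M)^{-2r-2}/(2W)$.

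It follows that pieces $r+2,\dots,r'$ split into at most $W/\theta$ consecutive groups, each using at most $k-1$ strategies. We may therefore define $f_k(r)$ by applying the map $v\mapsto f_{k-1}(v+1)$ to $r+1$ a total of $W/\theta$ times. Each $f_k$ is primitive recursive in $r$, $M$ and $W$, and we set $F_k(M,W)=f_k(1)$.
\end{proof}

\section{Discussion and Future Work}

In the worst case, the $1/t$ rate of Continuous Fictitious Play cannot be turned into an efficient algorithm by following its trajectory. The difficulty lies in the trajectory itself, since the equilibria of our games can be found by linear programming. Any efficient variant of Fictitious Play must therefore leave that trajectory on some inputs.

Our lower bounds for AGFP concern small $\delta$, which is the regime of the analysis of \citet{ms26}. They do not cover a larger $\delta$, or stepsizes perturbed at random. The constructions also rely on exact arithmetic relations, and the open set in Theorem~\ref{th:tower} may be extremely small. They are therefore consistent with the good behavior observed in random games, and they do not settle the smoothed complexity of the method.

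Two quantitative questions remain. The largest number of switches in unit time lies between the tower of Theorem~\ref{th:tower} and the Ackermann-type bound of Theorem~\ref{th:upper}, and we do not know its true growth. Our composition uses each stage once, so improving the lower bound seems to require stages that can be restored and reused. Similarly, we do not know whether a fixed rational game with a simple orbit can make Greedy Fictitious Play, under the alternating rule, slower than $1/\log T$.

\end{document}
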